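\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent Proof: }{\hfill$\Box$\par\medskip}
\newcommand{\C}{{\bf C}}
\newcommand{\R}{{\bf R}}
\newcommand{\K}{{\cal K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Kharitonov-Like Tests of Minimal Dimension for Homogeneous Forms in Interval Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study families of fixed order obtained by substituting $k$ independent interval polynomials into a polynomial $F(x_1,\dots,x_k)$ with constant coefficients. An integer $\kappa(F)$ is defined from the first two derivatives of $F$ on its zero set, and Hurwitz stability of the family is shown to be decided by its Kharitonov faces of dimension $\kappa(F)$. For every homogeneous $F$, no smaller dimension works for all such families. In particular, a homogeneous $F$ admits a vertex test exactly when it is a product of complex linear forms; otherwise even the test of all edges can fail. For polytopic uncertainty, faces of dimension $\rho(F)+1$ suffice, where $\rho(F)$ is the rank of the Gauss map of the hypersurface $F=0$. This dimension is also minimal for Hurwitz stability when $F$ is homogeneous. Consequences for polynomial matrices and worst-case $H_\infty$ norms are given.

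Keywords: Robust Stability, Kharitonov's Theorem, Edge Theorem, Nonlinear Uncertainty Structure, Gauss Map, D-Stability, Polynomial Matrices.
\end{abstract}

\section{Introduction}

Kharitonov's theorem decides the Hurwitz stability of a real or complex interval polynomial from four or eight of its vertices, whatever its order \cite{Khar,Khar1}. The edge theorem of Bartlett, Hollot and Huang decides the stability of a polytope of polynomials from its edges \cite{Bart,Fu}. Both concern coefficients that are affine in the uncertain parameters. Ackermann's examples show that no such reduction holds for arbitrary multilinear dependence \cite{Ack}. One is therefore led to ask how much has to be tested for a given nonlinear structure.

Several structures have been treated. Wang \cite{Wang} proved that a homogeneous form in two interval polynomials, if it has a fixed order, is stable as soon as 16 vertices are stable (32 in the complex case), and he gave an edge theorem for the same forms. His proof factors the form into linear forms, which is generally impossible in three or more variables. Extreme point results for a polynomial composed with an uncertain polynomial appear in \cite{Khar2,An}. Multilinear functions of interval polynomials reduce to manifolds built from Kharitonov polynomials \cite{Chap}, and $n\times n$ interval polynomial matrices reduce to tests with $n$ parameters \cite{Kok,WWY1,WWY2}. Cobb and DeMarco \cite{Cobb} found the least face dimension that decides the stability of a polytope of constant real matrices.

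This paper determines the least face dimension for every homogeneous form in any number of variables. As in \cite{Wang}, the families are assumed to have a fixed order. Theorem 1 gives a test on Kharitonov faces of dimension $\kappa(F)$ for an arbitrary nonconstant polynomial $F$. Theorems 1 and 2 of \cite{Wang} are the case of binary forms, where $\kappa(F)=0$. Theorem 2 shows that $\kappa(F)$ cannot be lowered for any homogeneous $F$, and so identifies all forms that admit a vertex test. Theorem 3 gives the corresponding results for polytopes. We then consider polynomial matrices and robust performance.

\section{Main Results}

Write $j=\sqrt{-1}$, and let $H$ be the set of nonzero polynomials with no root in the closed right half plane. A family has a \emph{fixed order} if its members are nonzero and of equal degree. The roots of a compact family of fixed order are bounded and vary continuously.

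Let $\Delta_1,\dots,\Delta_k$ be complex interval polynomials: the real and imaginary parts of all coefficients range independently over closed bounded intervals. An interval may be a point, so real interval polynomials are included. For a nonconstant $F\in\C[x_1,\dots,x_k]$, put
\[
\Delta=\Delta_1\times\dots\times\Delta_k,\qquad
F(\Delta)=\{F(p(s))\mid p\in\Delta\}.
\]
We call $F$ a \emph{form} if it is homogeneous. We say that $F$ \emph{splits} if it is a product of complex polynomials of degree one. Every binary form splits.

Deleting repeated factors of $F$ does not change the root set of $F(p)$. Nor does it affect the fixed order property of a connected family, since the degrees of the factors are lower semicontinuous in $p$, and their sum is constant only if each is constant. We therefore take $F$ to be squarefree, and real if it was real. The invariants defined below always refer to the squarefree part.

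We next describe the testing sets, using Dasgupta's rectangle \cite{Das}. Fix a sign $\pm$. If $\delta_l$ is the coefficient of $s^l$ in $\Delta_i$, then $(\pm j)^l\delta_l$ ranges over a rectangle
\[
\{b_{il}+\lambda u_{il}+j\mu v_{il}\mid \lambda,\mu\in[0,1]\},\qquad u_{il},v_{il}\ge0 .
\]
Let $K_i^\pm(s;\lambda,\mu)\in\Delta_i$ be obtained by using the same $(\lambda,\mu)$ for all $l$. Then
\begin{equation}\label{rect}
K_i^\pm(\pm j\omega;\lambda,\mu)=b_i(\omega)+\lambda u_i(\omega)+j\mu v_i(\omega),
\end{equation}
where $u_i(\omega)=\sum_l u_{il}\omega^l$, and likewise for $b_i$ and $v_i$. For $\omega\ge0$ these points fill the value set $\Delta_i(\pm j\omega)$. The choices $\lambda,\mu\in\{0,1\}$ give the Kharitonov polynomials of $\Delta_i$.

For $q=(\lambda_1,\mu_1,\dots,\lambda_k,\mu_k)\in[0,1]^{2k}$, let $K^\pm(s;q)$ be the vector with entries $K_i^\pm(s;\lambda_i,\mu_i)$. Define $\K_r$ as the set of all $K^+(s;q)$ and $K^-(s;q)$ such that at most $r$ entries of $q$ lie outside $\{0,1\}$, no two of them with the same index $i$. Thus $\K_r$ is the union of the \emph{Kharitonov faces} of dimension at most $r$: at most $r$ polynomials move on Kharitonov edges, and the others stay at Kharitonov vertices.

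Now let $X=\{x\in\C^k\mid F(x)=0\}$. Denote the first and second derivatives of $F$ at $x$, as a linear and a bilinear form, by $F'_x$ and $F''_x$. A point $x\in X$ is smooth if $F'_x\ne0$, and its tangent space is then $T_x=\ker F'_x$. Put
\[
\rho(F)=\max\{\operatorname{rank}(F''_x|_{T_x})\mid x\in X \text{ smooth}\}.
\]
This is the maximal rank of the Gauss map $x\mapsto[F'_x]\in{\bf P}^{k-1}$, whose differential is $v\mapsto F''_x(v,\cdot)|_{T_x}$. For an irreducible form it is the dimension of the dual variety \cite{GKZ}.

\medskip
\noindent{\bf Definition.} A real linear subspace $W\subset\C^k$ is \emph{definite} for $F$ if there are $x\in X$ and $c\in\C$ such that $\ell=cF'_x$ and $\beta=\frac c2F''_x$ satisfy
\begin{enumerate}
\item[1)] $\ell$ is real valued and not identically zero on $W$;
\item[2)] $\im\beta(y,y)>0$ for every nonzero $y$ in $W_0=W\cap\ker\ell$.
\end{enumerate}
A \emph{coordinate subspace} is the real span of some of the vectors $e_1,je_1,\dots,e_k,je_k$, where $e_1,\dots,e_k$ is the standard basis. Let $\kappa(F)$ be the largest dimension $r\ge2$ of a definite coordinate subspace, and let $\kappa(F)=0$ if there is no such subspace.

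\begin{lemma}
(a) A definite subspace contains no complex line. The largest dimension of a definite subspace is $\rho(F)+1$.

(b) $\kappa(F)\le\rho(F)+1\le k$. If $F$ is a form and $k\ge2$, then $\rho(F)+1\le k-1$.

(c) $\kappa(F)=0$ if and only if $F$ splits.
\end{lemma}

\begin{proof}
(a) If $y\neq0$ and $y,jy\in W$, then $\ell(y)=0$ by 1). Since $\beta(jy,jy)=-\beta(y,y)$, this contradicts 2).

On $T_x$, the form $\beta$ is a sum of at most $\rho(F)$ squares of linear forms. If $\dim W_0>\rho(F)$, all these linear forms are real at some nonzero $y\in W_0$, contrary to 2). Hence $\dim W\le\rho(F)+1$. Conversely, take a smooth point of maximal rank and $c=1$. Choose $y_1,\dots,y_{\rho(F)}\in T_x$ that are $\beta$-orthogonal with $\beta(y_a,y_a)=j$, and choose $u$ with $\ell(u)=1$. The real span of these vectors is definite.

(b) The first statement follows from (a). For a form of degree $m\ge2$, Euler's identity gives $x\in T_x$ and $F''_x(x,\cdot)=(m-1)F'_x$. As $x\ne0$ at a smooth point, $\rho(F)\le k-2$. For $m=1$ we have $\rho(F)=0$.

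(c) If $F$ splits, then $\rho(F)=0$, and so $\kappa(F)=0$. Suppose that $F$ does not split. After renumbering the variables, $X$ is near some smooth point the graph $x_k=h(x_1,\dots,x_{k-1})$ of a holomorphic function that is not affine. With subscripts denoting partial derivatives, put
\[
\Phi_{ab}=F_b^2F_{aa}-2F_aF_bF_{ab}+F_a^2F_{bb},\qquad a\ne b .
\]
Suppose that all $\Phi_{ab}$ vanish on this graph. Locally $F$ is $x_k-h$ times a nonvanishing function. The pairs $(a,k)$ therefore give $h_{aa}\equiv0$, and the remaining pairs then give $h_ah_bh_{ab}\equiv0$, hence $h_{ab}\equiv0$. This would make $h$ affine. So $\Phi_{ab}\ne0$ at some point of $X$, for some $a,b$. Interchanging $a$ and $b$ if necessary, we also have $F_b\ne0$ there.

Freeze the other variables, and let $C\subset X$ be the irreducible plane curve through this point. On $C$ we have $dx_b/dx_a=-F_a/F_b$ and $d^2x_b/dx_a^2=-\Phi_{ab}/F_b^3$. The slope is thus a nonconstant rational function on $C$. It takes all but finitely many complex values on the part of $C$ where $F_b\Phi_{ab}\neq0$. Choose a point $x$ there with real slope $\sigma$, and put $y=e_a+\sigma e_b$ and $\gamma=F''_x(y,y)/F_b(x)\neq0$.

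If $\im\gamma\ne0$, the real span of $e_a,e_b$ is definite, with $c=\pm1/F_b(x)$. If $\gamma$ is real, the real span of $je_a,je_b$ is definite, with $c=\pm j/F_b(x)$. Hence $\kappa(F)\ge2$.
\end{proof}

The next two lemmas describe how a moving polytope can first touch $X$. The difficulty is that the contact may be degenerate, or may occur at a singular point. We use Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a domain of $\C^r$ is zero-free or identically zero. Step 1 below is a local version of the convexity in Bochner's tube theorem, which was applied to imaginary parts of zeros of polynomials in \cite{JTW}.

\begin{lemma}
Let $f$ be a squarefree polynomial in $r\ge2$ variables, $S\subset\R^r$ a polytope with nonempty interior, and $Y\subset\R^r$ an open ball. Suppose that $f$ has no zero on $\partial S+jY$, and that
\[
\Omega=\{y\in Y\mid f \text{ has no zero on } S+jy\}
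\]
is neither empty nor equal to $Y$. Then $\R^r$ is definite for $f$.
\end{lemma}

\begin{proof}
\emph{Step 1: strict convexity.} The set $\Omega$ is open. We claim that if segments $[a_n,b_n]\subset\Omega$ converge to $[a,b]\subset Y$, where $a\neq b$, then the open segment $(a,b)$ lies in $\Omega$.

Put $v_n=b_n-a_n$ and $v=b-a$. Fix $0<\lambda<1$, and put $y_n=a_n+\lambda v_n$ and $y=a+\lambda v$. Suppose $f(t+jy)=0$ with $t\in S$. Then $t$ is interior to $S$, so the polynomials $\zeta\mapsto f(t+jy_n+\zeta v_n)$ have no zero in a fixed disc about $0$. Their limit vanishes at $0$, hence identically. A real $\zeta$ with $t+\zeta v\in\partial S$ now gives a zero on $\partial S+jY$. This contradiction proves the claim.

Let $\Omega_0$ be a component of $\Omega$. The pairs $(a,b)\in\Omega_0\times\Omega_0$ with $[a,b]\subset\Omega$ form a nonempty open set, which is relatively closed by the claim. Thus $\Omega_0$ is convex. The set $\Sigma=Y\cap\partial\Omega_0$ is nonempty and disjoint from $\Omega$. By the claim again, $\Sigma$ contains no segment.

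The set $\Sigma$ is semialgebraic of dimension $r-1$, so it has a nonempty relatively open part $\Sigma'$ that is a $C^2$ hypersurface \cite{BCR}. The inner unit normal $\nu$ is injective on $\Sigma'$, because two points with the same normal would be joined by a segment in $\Sigma$. By invariance of domain, these normals fill an open subset of the unit sphere. For each $y\in\Sigma'$ there is also a tangent ball
\begin{equation}\label{ball}
\{y+\eta\mid |\eta|^2<R\,\nu\cdot\eta\}\subset\Omega,\qquad R>0,
\end{equation}
and there is a zero $z=t+jy$ of $f$ with $t$ interior to $S$. The dot product is extended bilinearly to $\C^r$.

\emph{Step 2: choice of a nondegenerate contact.} Let $f_h$, of degree $h\ge1$, be the lowest homogeneous term of $v\mapsto f(z+v)$. By (\ref{ball}), on any compact subset of the half space $\nu\cdot\im v>0$, the function $\tau^{-h}f(z+\tau v)$ has no zero for small $\tau>0$. Hence $f_h$ has no zero in that half space. By homogeneity it has none with $\nu\cdot v\ne0$, so $f_h$ is a constant multiple of $(\nu\cdot v)^h$. Consequently some partial derivative of $f$ of order $h-1$ has, at $z$, a gradient that is a nonzero multiple of $\nu$.

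Since $f$ is squarefree, the singular set of $\{f=0\}$ has complex dimension at most $r-2$. If $h\ge2$, then $[\nu]$ lies in the image of this set under one of the finitely many rational maps $[\nabla\partial^\alpha f]$. These images lie in a proper algebraic subset of ${\bf P}^{r-1}$. By the algebraic form of Sard's theorem, so do the critical values of the Gauss map on the smooth part of $\{f=0\}$. No proper algebraic subset contains a nonempty open set of real directions.

We can therefore choose $y\in\Sigma'$ so that $z$ is smooth and is not a critical point of the Gauss map. Then $c\nabla f(z)=\nu$ for some $c$, and $\beta=\frac c2f''_z$ is nondegenerate on $T=\{v\in\C^r\mid\nu\cdot v=0\}$.

\emph{Step 3: the sign of $\beta$.} For $v\in T$, the zero set of $f$ contains a curve
\[
z+\tau v-\tau^2\beta(v,v)\nu+O(\tau^3),\qquad\tau\in\R .
\]
For small $\tau$ its real part lies in $S$, so its imaginary part lies outside the ball (\ref{ball}). Comparing the terms of order $\tau^2$ gives
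\[
E(v):=|\im v|^2+R\,\im\beta(v,v)\ge0\qquad(v\in T).
\]
In particular, $\im\beta(v,v)\ge0$ for real $v\in T$. If equality holds, then $v$ is in the kernel of the semidefinite real quadratic form $E$, so $\im\beta(v,v')=0$ for all $v'\in T$. Replacing $v'$ by $jv'$ shows that $\beta(v,\cdot)=0$ on $T$, whence $v=0$.
\end{proof}

\begin{lemma}
Let $Q\subset\R^l$ be a polytope, and let $A_n\to A$ be real affine maps from $\R^l$ to $\C^k$. Suppose that every $A_n(Q)$ misses $X$, while $A(Q)$ meets $X$. Let $S$ be a face of $Q$, possibly $Q$ itself, of least dimension $r$ such that $A(S)$ meets $X$. If $r\ge2$, then for large $n$ the real linear space parallel to $A_n(S)$ is definite and has dimension $r$.
\end{lemma}

\begin{proof}
Identify the affine hull of $S$ with $\R^r$, and extend $A_n$ and $A$ from it to complex affine maps on $\C^r$.

For generic $b\in\C^k$, the polynomial $F(A_n(z)+b)$ is squarefree. To see this, take linear coordinates $(x',x'')$ in which the linear part of $A_n$ has range $\{x''=0\}$. By Gauss's lemma $F$ is squarefree over $\C(x'')$, so $F(\cdot,x'')$ is squarefree for generic $x''$. After adding sufficiently small constants to the $A_n$, which preserves the hypotheses and the linear parts, we may thus assume that each $f_n=F\circ A_n$ is squarefree.

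By the minimality of $r$, the polynomial $f=F\circ A$ has no zero on $\partial S$, but has one in the interior of $S$. Choose a ball $Y$ about $0$ such that $f$ has no zero on $\partial S+j\overline Y$. For large $n$ the same holds for $f_n$, and by Hurwitz's theorem $f_n$ has a zero in $S+jY$. It has none on $S$. By Lemma 2, $\R^r$ is definite for $f_n$.

Let $B$ be the linear part of $A_n$. By the chain rule, conditions 1) and 2) hold on $\R^r$ for $\ell(B\,\cdot)$ and $\beta(B\,\cdot,B\,\cdot)$, where $\ell$ and $\beta$ belong to a point of $X$. Condition 2) makes $B$ injective on $\R^r$. Hence $B\R^r$ is definite and has dimension $r$.
\end{proof}

\begin{theorem}
Let $F\in\C[x_1,\dots,x_k]$ be nonconstant, and suppose that $F(\Delta)$ has a fixed order. Then
\[
F(\Delta)\subset H\iff F(\K_{\kappa(F)})\subset H .
\]
If $F$ splits into $m$ factors, it suffices to test at most $8mk$ vertices in $\K_0$, whose indices depend only on $F$. If moreover $F$ and $\Delta$ are real, at most $4mk$ suffice.
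\end{theorem}

\begin{proof}
Only sufficiency needs proof. The family is connected, has a fixed order and contains a stable member. It is therefore enough to exclude roots on the imaginary axis. We exclude the roots $j\omega$ with $\omega\ge0$ by means of $K^+$. The roots $-j\omega$ are excluded in the same way by means of $K^-$, or by conjugation if $F$ and $\Delta$ are real.

Suppose that such roots occur, and let $\omega_0$ be the largest $\omega$ for which they do. Put
\[
A(q)=K^+(j\omega_0;q),\qquad A_n(q)=K^+(j(\omega_0+1/n);q),\qquad Q=[0,1]^{2k}.
\]
Then $A(Q)$ meets $X$, and no $A_n(Q)$ does.

\emph{Case 1: $F$ does not split.} Here $\kappa(F)\ge2$. Let $S$ and $r$ be as in Lemma 3. If $r\le1$, then $K^+(s;S)\subset\K_1$. If $r\ge2$, then by (\ref{rect}) the definite space of Lemma 3 is spanned by the $e_i$ for which $\lambda_i$ is free on $S$ and the $je_i$ for which $\mu_i$ is free on $S$. Hence $r\le\kappa(F)$. By Lemma 1(a), $\lambda_i$ and $\mu_i$ are never both free. In either case $K^+(s;S)\subset\K_{\kappa(F)}$. So a tested polynomial has the root $j\omega_0$, a contradiction.

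\emph{Case 2: $F$ splits.} We use the familiar argument of increasing phase; compare \cite{Das,Ran,Wang}. For a factor $L=a_0+\sum a_ix_i$ and an angle $\theta$, define $q(\theta)\in\{0,1\}^{2k}$ by
\[
\lambda_i=1\iff\re(e^{-j\theta}a_i)>0,\qquad
\mu_i=1\iff\re(e^{-j\theta}ja_i)>0 .
\]
The angles $\arg a_i+\frac\pi2{\bf Z}$, for $i\ge1$ and $a_i\ne0$, cut the circle into at most $4k$ open arcs, on each of which $q(\theta)$ is constant. We test $F(K^+(s;q(\theta)))$ for every arc of every factor. This is at most $4mk$ tests for each sign.

For some factor $L$, the convex polygon $L(A(Q))$ contains $0$. Since no $L(A_n(Q))$ does, $0$ maximizes $\re(e^{-j\theta}\,\cdot\,)$ on $L(A(Q))$ for some $\theta$. By (\ref{rect}), the maximizers form the segment between the images of the one-sided limits $q(\theta-)$ and $q(\theta+)$. Let $g_0,g_1$ be the polynomials $je^{-j\theta}L(K^+(s;q))$ at these two corners. They are stable, being factors of tested polynomials.

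By (\ref{rect}), $g_1-g_0$ is real on the imaginary axis. Thus $g_i(j\omega)=U_i(\omega)+jV(\omega)$ with real polynomials $U_0,U_1,V$. Since $0$ lies between $g_0(j\omega_0)$ and $g_1(j\omega_0)$, we have $V(\omega_0)=0$ and $U_0(\omega_0)U_1(\omega_0)<0$. Also
\[
\frac{d}{d\omega}\arg g_i(j\omega)\Big|_{\omega_0}=\frac{V'(\omega_0)}{U_i(\omega_0)},\qquad i=0,1 .
\]
For a stable polynomial this derivative is nonnegative, and it is zero only for a constant. Hence $V'(\omega_0)=0$, and $g_0,g_1$ are constants of opposite signs. Then $F(\Delta)$ contains the zero polynomial, contrary to the fixed order assumption.
\end{proof}

We now show that $\kappa(F)$ cannot be lowered when $F$ is a form. Let $P(s,q)$ be a vector of $k$ polynomials in $s$, affine in $q\in[-1,1]^r$. Call $P$ \emph{deceptive} if
\begin{enumerate}
\item[1)] its leading coefficient vector is independent of $q$ and lies outside $X$;
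\item[2)] $F(P(s,q))\in H$ for all $q$ on the boundary of $[-1,1]^r$;
\item[3)] $F(P(s,0))$ has a root with positive real part.
\end{enumerate}
For a form $F$, condition 1) implies that the family $F(P)$ has a fixed order.

\begin{lemma}
Let $F$ be a form, and let $w_1,\dots,w_r$ be a basis of a definite subspace $W$, where $r\ge2$. There are a polynomial vector $P(s)$ of degree two and $\delta>0$ such that $P(s)+\delta\sum q_iw_i$ is deceptive.
\end{lemma}

\begin{proof}
Take $x,c,\ell,\beta,W_0$ as in the definition. Since $W_0\neq0$, the degree $m$ of $F$ is at least two. Choose $u\in W$ with $\ell(u)=1$. Choose a complex multiple $v$ of a vector in $W_0$ such that $\beta(v,v)=5j$. Put $d(s)=1+2s+4s^2$ and, for $t\in\R$ and $y\in W_0$,
\begin{align*}
P_\epsilon(s)&=d(s)x+\epsilon s^2v+j\epsilon^2s(1-s)u,\\
G_\epsilon(s;t,y)&=c\,\epsilon^{-2}F\big(P_\epsilon(s)+\epsilon y+\epsilon^2tu\big).
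\end{align*}
By homogeneity, $cF(d(s)x+h)$ equals $d(s)^{m-1}\ell(h)+d(s)^{m-2}\beta(h,h)$ plus terms of degree at least three in $h$. As $\ell(v)=\ell(y)=0$, the function $G_\epsilon$ is a polynomial in $\epsilon$ as well. Its degree in $s$ is at most $2m$, and
\[
G_0=d(s)^{m-2}\big[js(1+s+2s^2+s^3)+t\,d(s)+2s^2\beta(v,y)+\beta(y,y)\big].
\]
Both $d(s)$ and $1+s+2s^2+s^3$ are stable, and $G_0(s;0,0)$ has degree $2m$. Hence, for small $\epsilon>0$, the coefficient vector of $s^2$ in $P_\epsilon$ lies outside $X$, and $G_\epsilon(s;0,0)$ has $2m-1$ roots in the open left half plane. Its remaining root is exactly $0$, since $P_\epsilon(0)=x$.

Euler's identity gives $\ell(x)=0$. At $(s;t,y)=(0;0,0)$ we therefore have, for every $\epsilon$,
\[
\partial_sG_\epsilon=j,\qquad\partial_tG_\epsilon=1,\qquad\partial_yG_\epsilon=0 .
\]
By the implicit function theorem, the root near $0$ is
\[
s_\epsilon(t,y)=jt+\psi_\epsilon(t,y)+O(|(t,y)|^3),
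\]
where the quadratic form $\psi_\epsilon$ is continuous in $\epsilon$. For $\epsilon=0$ the equation reads $js+js^2+t+2ts+\beta(y,y)=0$ up to terms of order three. This gives $\psi_0=-t^2+j\beta(y,y)$. So
\[
\re\psi_0=-t^2-\im\beta(y,y)
\]
is negative definite, and the same holds for $\re\psi_\epsilon$ when $\epsilon$ is small.

Fix such an $\epsilon>0$. Then $F(P_\epsilon+w)$ is stable for all small nonzero $w\in W$. In particular it is stable for $w=\delta\sum q_iw_i$, with $\delta$ small and $q$ on the boundary of the cube. Put $P(s)=P_\epsilon(s-\eta)$. For small $\eta>0$ the boundary remains stable by compactness, while $F(P)$ has the root $\eta$.
\end{proof}

\begin{lemma}
Let $F$ be a form with real coefficients. If there is a deceptive family $P(s,q)$, then there is a deceptive family $p(s,q)$ with real coefficients on the same cube. If $P(s,q)=P(s,0)+w(q)$, one can take
\begin{equation}\label{low}
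p(s,q)=p(s,0)+\re w(q)+s\im w(q).
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\deg F$, and let $as^N$ be the leading term of $P$. All limits below are taken as $\epsilon\to0+$. They are uniform in $q$ and locally uniform in the complex variable.

We first make $a$ real. Suppose $b\notin X$ and $F(a+\tau b)$ is stable as a polynomial in $\tau$. Put $\tilde P=P+\epsilon bs^{N+1}$. Then
\[
\tilde P(s,q)\to P(s,q),\qquad \epsilon^N\tilde P(\tau/\epsilon,q)\to\tau^N(a+\tau b).
\]
So $mN$ roots of $F(\tilde P)$ tend to those of $F(P)$. The other $m$ are $(\tau_i+o(1))/\epsilon$, where the $\tau_i$ are the roots of $F(a+\tau b)$. Thus $\tilde P$ is deceptive for small $\epsilon$. Note that the condition on $a,b$ is unaffected if $a$ is multiplied by a positive number.

The set $\C^k\setminus X$ is path connected and contains a real point. Join $a$ to such a point by a path. If $a',a''$ are sufficiently close points of the path, then $F(a'+\tau a'')$ is close to $(1+\tau)^mF(a')$ and is stable. Finitely many steps of the above kind therefore make $a$ real. One more step with $b=a$, if needed, makes $N$ even. These steps do not alter the dependence on $q$.

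Now write $P(s,q)=s^N(a+Z(s,q))$, where $Z$ is a polynomial in $1/s$ without constant term. Let $\bar Z$ have the conjugate coefficients, and put
\[
p(s,q)=\Big(\frac{s^2+1}{2j\epsilon}\Big)^N
\Big[a+Z\Big(\frac{s-j}{\epsilon},q\Big)+\bar Z\Big(\frac{s+j}{\epsilon},q\Big)\Big].
\]
This is a real polynomial vector of degree $2N$, affine in $q$, with leading vector $(2j\epsilon)^{-N}a\notin X$. Moreover,
\begin{equation}\label{lim}
p(j+\epsilon\sigma,q)\to P(\sigma,q).
\end{equation}
Hence $F(p)$ has the $mN$ roots $j+\epsilon(\sigma_i+o(1))$, where the $\sigma_i$ are the roots of $F(P)$. These and their conjugates account for all $2mN$ roots of the real polynomial $F(p)$. So $p$ is deceptive for small $\epsilon$. If $P(s,q)=P(s,0)+w(q)$, the family (\ref{low}) has the same leading vector and also satisfies (\ref{lim}), and the same count applies.
\end{proof}

\begin{theorem}
Let $F$ be a form that does not split. There is an interval family $\Delta$ with exactly $\kappa(F)$ uncertain real parameters such that $F(\Delta)$ has a fixed order, is stable on every proper face of the parameter box, and is unstable at its center. In particular,
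\[
F(\K_{\kappa(F)-1})\subset H,\qquad F(\Delta)\not\subset H .
\]
The $\Delta_i$ can be taken complex and of order at most two. If $F$ is real, they can instead be taken real, of possibly higher order.
\end{theorem}

\begin{proof}
Apply Lemma 4 to a definite coordinate subspace of dimension $\kappa(F)\ge2$, with its basis of vectors $e_i$ or $je_i$. By Lemma 1(a), the indices $i$ are distinct. The result is an interval family in which each of $\kappa(F)$ polynomials has one uncertain parameter, the real or the imaginary part of its constant term. For real $F$, formula (\ref{low}) turns this parameter into the constant or the linear coefficient of a real polynomial. In a member of $\K_{\kappa(F)-1}$, one of these polynomials is at a vertex, so that member lies on a proper face.
\end{proof}

Since $\kappa(F)\ge2$ whenever $F$ does not split, Theorems 1 and 2 give a converse to the vertex theorems of \cite{Wang}.

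\begin{corollary}
For a form $F$ the following are equivalent, where $\Delta$ ranges over all interval families for which $F(\Delta)$ has a fixed order.
\begin{enumerate}
\item[1)] $F$ is a product of complex linear forms.
\item[2)] Stability at the Kharitonov vertices always implies $F(\Delta)\subset H$.
\item[3)] Stability on all edges of the box $\Delta$ always implies $F(\Delta)\subset H$.
\end{enumerate}
If $F$ is real, the same holds with $\Delta$ restricted to real families.
\end{corollary}

\noindent Example 1. For $F=x_1x_2+5x_3^2$, Lemma 1 gives $\kappa(F)=2$. Take
\[
p_1=-jt+s-s^2,\qquad p_2=1+2s+4s^2,\qquad p_3=y+s^2,\qquad t,y\in[-\delta,\delta].
\]
At the center, $F(p)=s(1+s+2s^2+s^3)$. The root near $0$ is $jt-t^2-5y^2$ up to terms of order three. For small $\delta$, the center is thus the only member that is not stable.

\medskip
\noindent Example 2. Let $F$ be a form of any degree in three linear combinations of $x_1,\dots,x_k$. After a linear change of coordinates it involves at most three variables, so $\rho(F)\le1$. Kharitonov faces of dimension two therefore suffice, however large $k$ is.

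\medskip
\noindent Example 3. For $F=x_1^m+\dots+x_k^m$ with $m\ge2$ and $k\ge3$, we have $\kappa(F)=k-1$. Indeed, take $x\in X$ with $x_1=\dots=x_{k-1}=-j$, and take $c=1/(m(-j)^{m-1})$. On the real span of $e_1,\dots,e_{k-1}$ we get $\ell(y)=\sum y_i$ and $\beta(y,y)=j(m-1)|y|^2/2$.

\section{Some Extensions}

\subsection{Extension to Polytopes and D-Stability}

Let $Q\subset\R^l$ be a polytope, and let $Q_r$ be the union of its faces of dimension at most $r$. Let $p(s,q)$ be a vector of $k$ complex polynomials whose coefficients are affine in $q\in Q$. Different entries may now share parameters. A polynomial is D-stable if all its roots lie in a given set $D\subset\C$.

\begin{theorem}
Let $F\in\C[x_1,\dots,x_k]$ be nonconstant.

(a) Suppose that $\{F(p(s,q))\mid q\in Q\}$ has a fixed order, and that every connected component of $\C\setminus D$ is unbounded. Then $F(p(s,q))$ is D-stable for all $q\in Q$ if and only if it is D-stable for all $q\in Q_{\rho(F)+1}$.

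(b) If $F$ is a form, there is a deceptive family on a cube of dimension $\rho(F)+1$, which can be taken real if $F$ is real. Hence, for Hurwitz stability, $Q_{\rho(F)+1}$ cannot be replaced by $Q_{\rho(F)}$.
\end{theorem}

\begin{proof}
(a) The set $\Lambda$ of all roots of all members is compact. Suppose that it meets a component of $\C\setminus D$. This component is connected and unbounded, so it contains a point $s_0\in\partial\Lambda$. Choose $s_n\to s_0$ outside $\Lambda$, and apply Lemma 3 to $A_n=p(s_n,\cdot)$ and $A=p(s_0,\cdot)$. By Lemma 1(a), the face $S$ has dimension at most $\rho(F)+1$. Some member on this face has the root $s_0\notin D$.

(b) If $\rho(F)\ge1$, use Lemmas 1(a), 4 and 5. If $\rho(F)=0$, take a smooth point $x\in X$ and a vector $u$ with $F'_x(u)=1$. For $q\in[-1,1]$, put
\[
g(s,q)=s^2+s+jq\big(s+\tfrac12\big),\qquad P(s,q)=(1+s)^2x+\epsilon g(s,q)u .
\]
With $m=\deg F$, we have $\epsilon^{-1}F(P)\to(1+s)^{2m-2}g$ as $\epsilon\to0$. The limit has the full degree $2m$. It is stable at $q=\pm1$, because $g(s,\pm1)=(s+\frac{1\pm j}2)^2$. Also $F(P(0,0))=0$. So $P(s-\eta,q)$ is deceptive if first $\epsilon>0$ and then $\eta>0$ are chosen small. Lemma 5 gives the real case.
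\end{proof}

\noindent Remark. For binary forms $\rho(F)=0$, and part (a) is the edge result in \cite[Theorem 3]{Wang}. That result is stated for connected $\C\setminus D$, but an assumption such as unboundedness is needed. To see this, take $D=\C\setminus\{0\}$ and the family $s+q_1+jq_2$ on $[-1,1]^2$.

\subsection{Extension to Polynomial Matrices}

A square polynomial matrix is called stable if its determinant is in $H$.

\begin{theorem}
Consider families of $n\times n$ polynomial matrices, $n\ge2$, whose determinants have a fixed order. The least face dimension that decides stability for all such families is $n$ when the entries are independent interval polynomials. It is $2n-1$ for arbitrary polytopes. Both statements hold for real and for complex coefficients.
\end{theorem}

\begin{proof}
By Theorems 1--3, it suffices to show that $\kappa(\det)=n$ and $\rho(\det)=2n-2$.

A definite coordinate subspace of dimension greater than $n$ would have two generators in one row. Some nonzero real combination $y$ of them has $\ell(y)=0$. Since $\det$ is linear in that row, $\beta(y,y)=0$, a contradiction. For the reverse inequality, let $x$ be $jI$ plus a multiple of the permutation matrix of an $n$-cycle, chosen so that $\det x=0$. Then
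\begin{align*}
j^{1-n}\det(x+\operatorname{diag}t)&=j\Big[\prod_i(1-jt_i)-1\Big]\\
&=\sum_it_i-j\sum_{a<b}t_at_b+O(|t|^3).
\end{align*}
For real $t$ with $\sum t_i=0$, the quadratic term is $j|t|^2/2$. So the real diagonal matrices form a definite coordinate subspace.

The smooth points of $\det=0$ are the matrices of rank $n-1$. After multiplication by invertible matrices, we may take $x=\operatorname{diag}(0,1,\dots,1)$. Its tangent space is $y_{11}=0$. There the quadratic term of $\det(x+y)$ is $-\sum_{i>1}y_{1i}y_{i1}$, which has rank $2n-2$.
\end{proof}

\noindent Remark. The sufficiency of $n$ parameters for interval entries is known \cite{Kok,WWY1,WWY2}; Theorem 2 supplies a matching counterexample for every $n$. The results also apply to $p_1(s)M_1+\dots+p_k(s)M_k$, with constant matrices $M_i$ and $k\ge2$ interval polynomials $p_i$, when the determinant has a fixed order. Kharitonov faces of dimension $k-1$ suffice for every matrix size. Vertices suffice for all such interval families exactly when the form $\det(\sum x_iM_i)$ splits. The case $k=2$ is \cite[Theorem 4]{Wang}.

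\section{Some Applications}

The usual passage from an $H_\infty$ bound to stability under a complex gain, as in \cite[Lemma 8]{Wang}, turns Theorem 1 into a performance result.

\begin{theorem}
Let $F,G\in\C[x_1,\dots,x_k]$. Suppose that $F(\Delta)\subset H$ has a fixed order $n\ge1$, and that $\deg G(p)<n$ for all $p\in\Delta$. Put $r=\max_{z\in\C}\kappa(F-zG)$. Then
\[
\sup_{p\in\Delta}\Big\|\frac{G(p)}{F(p)}\Big\|_\infty=\sup_{p\in\K_r}\Big\|\frac{G(p)}{F(p)}\Big\|_\infty .
\]
If $F$ and $G$ are forms of equal degree and $k\ge2$, then $r\le k-1$.
\end{theorem}

\begin{proof}
Let $\gamma$ exceed the right side, and let $|z|\le1/\gamma$. The family $(F-zG)(\Delta)$ has the fixed order $n$. For $p\in\K_r$, the maximum principle gives $|zG(p)/F(p)|<1$ on the closed right half plane. Hence $(F-zG)(\K_r)\subset H$, and Theorem 1 gives $(F-zG)(\Delta)\subset H$. As this holds for all $|z|\le1/\gamma$, no $G(p)/F(p)$ with $p\in\Delta$ takes a value of modulus at least $\gamma$ on the imaginary axis. So the left side is at most $\gamma$. The reverse inequality is clear, and the last statement follows from Lemma 1(b).
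\end{proof}

\section{Conclusions}

For families of fixed order built from a polynomial $F$ with constant coefficients, robust Hurwitz stability is decided on faces of dimension $\kappa(F)$ under interval uncertainty, and of dimension $\rho(F)+1$ under polytopic uncertainty. Neither number depends on the orders of the uncertain polynomials. Both are minimal for every homogeneous $F$, and products of linear forms are the only forms with a vertex test. For nonhomogeneous $F$ we have proved sufficiency only.

\end{document}
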